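# What detection resilience certifies: Recovering differential privacy from guarantees against sub-optimal adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Detection resilience bounds membership inference by an adversary who does not know the candidate record. We ask how much differential privacy such a certificate implies when the curator may use any symmetric additive noise that meets it. For scalar queries nothing is lost: noise that is as resilient as the Laplace or Gaussian mechanism is also as private. In dimension $d$, the Gaussian mechanism's certificate forces its mean squared error up to one squared sensitivity, and forces its privacy parameter as $d\to\infty$. This high-dimensional implication survives an additive error of $e^{-2d}$ in the certificate. An error of $e^{-o(d)}$ removes all differential privacy in the limit.

## 1 Introduction

Differential Privacy (DP) limits Membership Inference (MI) by an adversary who knows the candidate record. Kaissis et al. [1] study a *Relaxed Threat Model* (RTM) in which this record is withheld. The adversary can then only test the magnitude of the deviation from the expected output. The resulting guarantee, *Detection Resilience* (DR), can be far stronger numerically than the DP guarantee of the same mechanism, especially in high dimension.

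Suppose that a curator is held only to a DR certificate and may choose any noise that meets it. **How much privacy remains if the adversary later learns the record?** Kaissis et al. show that DP implies DR, and caution that DR is not a DP guarantee. For arbitrary mechanisms this is unavoidable. A mechanism that outputs the record when it is present, and a fresh draw from the adversary's prior otherwise, is perfectly resilient but need not be private at all.

We show that additive noise behaves differently. This is most surprising in high dimension, where the DR curve of the Gaussian Mechanism (GM) tends to random guessing while its DP curve stays fixed. The nearly trivial curve still certifies the full DP guarantee, through its values at exponentially small error rates.

**Contributions** (1) We prove a lossless conversion from DR to $f$-DP for symmetric scalar noise. (2) In every dimension, we show that noise with the DR curve of a GM has essentially at least its mean squared error. (3) We show that spherically symmetric noise with this curve has asymptotically the Gaussian DP (GDP) parameter of that GM. (4) For fixed privacy parameter, we determine the order of the least error when the certificate is relaxed by an additive $\delta$. This locates the breakdown of (2) and (3) at $\log(1/\delta)\asymp d$.

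## 2 Background

**Related work** The RTM and its chi-squared curves are due to Kaissis et al. [1, 2], who build on $f$-DP [3]. They compute the curves of given noise distributions. We know of no earlier converse, and of no lower bound on the noise that DR requires. Under DP itself, optimal scalar noise is studied in [4, 5] and high-dimensional noise in [6, 7]. In particular, Wei et al. [7] show that spherical noise of radius $r$ leaks asymptotically at least as much as Gaussian noise of variance $r^2/d$. We need a bound in the opposite direction, and must first derive the radius from the certificate.

Our use of Hölder's inequality follows the Rényi DP literature [8]. The construction in Theorem 4 borrows the idea that uncertain noise power defeats an energy detector [9]. Bounding first differences by second differences, as Theorem 1 does, is in the spirit of Landau's inequality [10].

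**Differential privacy** A test is a measurable function $\phi$ with values in $[0,1]$. The trade-off function of two random variables is
$$T(X,Y)(\alpha)=\inf\{1-\mathbb E\phi(Y):\mathbb E\phi(X)\le\alpha\}.$$
It is continuous, convex, non-increasing and at most $1-\alpha$, and post-processing cannot decrease it [3]. A trade-off function $f$ is *symmetric* if it equals $f^{-1}(\beta)=\inf\{\alpha:f(\alpha)\le\beta\}$.

We normalise the $\ell_2$ sensitivity to one. Noise $Z\in\mathbb R^d$ satisfies $f$-DP if $T(Z,Z+v)\ge f$ for all $\|v\|\le1$. The choice $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ gives $\mu$-GDP, where $\Phi$ is the standard normal distribution function.

**Detection resilience** Let $U$ be uniform on the unit sphere and $N$ standard Gaussian in $\mathbb R^d$, independent of each other and of $Z$.

**Definition 1.** *Noise $Z$ satisfies $\lambda$-DR if $T(Z,Z+rU)\ge\lambda$ for all $r\in[0,1]$.*

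We call $Z$ *symmetric* if its law is invariant under orthogonal maps. In that case $T(Z,Z+\|v\|U)=T(\|Z\|,\|Z+v\|)$, the curve of the best test based on the magnitude.

The GM with $\sigma=1/\mu$ satisfies $j_{d,\mu}$-DR, where $j_{d,\mu}=T(\chi^2_d,\chi^2_d(\mu^2))$ [1, Theorem 2]. Kaissis et al. also report a symmetrised curve, and the approximation $G_{\mu^2/\sqrt{2d}}$ for large $d$. We write $J_{d,\mu}$ for the symmetrised curve, the greatest convex minorant of $\min(j_{d,\mu},j_{d,\mu}^{-1})$. Our results cover all three curves. All proofs are in Section 6.

## 3 From the RTM back to DP for scalar queries

For $d=1$, the RTM adversary lacks only the sign of the shift. We first describe what this costs them.

**Definition 2** (Fold). *The fold of a symmetric trade-off function $f$ is $f^\flat(\alpha)=f(\alpha/2)-f(1-\alpha/2)$.*

Substitution shows that the Laplace and Gaussian curves of [1, Equations (2) and (5)] are the folds of those mechanisms' DP curves. For other noise, the fold is an upper bound.

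**Lemma 1.** *If $Z\in\mathbb R$ is symmetric, then $T(|Z|,|Z+v|)\le T(Z,Z+v)^\flat$.*

A fold is a difference of two values of a curve, so an inequality between folds does not obviously compare the curves. Symmetry of the curves makes it do so.

**Lemma 2.** *Let $f,g$ be symmetric trade-off functions and $0<\alpha_0\le1/2$. If $g^\flat\ge f^\flat$ on $[0,2\alpha_0]$, then $g\ge f$ on $[0,\alpha_0]$. If $\alpha_0=1/2$, then $g\ge f$ on $[0,1]$.*

**Theorem 1** (Lossless conversion). *Let $f$ be a symmetric trade-off function. Symmetric scalar noise that satisfies $f^\flat$-DR satisfies $f$-DP. If the DR bound holds only on $[0,2\alpha_0]$, the DP bound holds on $[0,\alpha_0]$.*

No density, unimodality or monotone likelihood ratio is assumed.

**Corollary 1.** *Let $Z\in\mathbb R$ be symmetric.*

1. *If $Z$ satisfies DR with the unsymmetrised curve of $\mathrm{Lap}(0,1/\varepsilon)$, it satisfies $\varepsilon$-DP.*
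2. *If $Z$ satisfies $j_{1,\mu}$-DR, it satisfies $\mu$-GDP.*
3. *If $Z$ satisfies $J_{1,\mu}$-DR, the $\mu$-GDP bound holds for all $\alpha\le\Phi(-\mu^{-1}\operatorname{arcosh}e^{\mu^2})$.*

The Laplace and Gaussian mechanisms show that these parameters cannot be improved. For $\mu=1$, part 3 covers Type-I errors up to $4.8\%$. In parts 1 and 2, the certificate inherits the adaptive composition theorems of DP and its robustness to side information.

## 4 Analysis of the Gaussian certificate in higher dimensions

Throughout, let
$$h=\frac{\mu^2}{d},\qquad u_0(x)=\frac{\log(1+x)}{x},\qquad R_a(\lambda)=\frac1{a-1}\log\int_0^1|\lambda'|^{1-a}\quad(a>1).$$
For $\lambda=T(P,Q)$, the slope $|\lambda'|$ is distributed like $dQ/dP$ under $P$. Hence $R_a(\lambda)$ is the Rényi divergence $D_a(P\|Q)$.

**Lemma 3.** *For $a>1$,*
$$R_a(j_{d,\mu})\le\frac{\mu^2}2\big(1-u_0(ah)\big)\le\frac{a\mu^2h}{4}.$$
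*If also $ah\le1/2$, then*
$$R_a(J_{d,\mu})\le\frac a{a-1}\cdot\frac{\mu^2}2\big(u_0(-ah)-1\big)+\frac{\log2}{a-1}.$$

**Noise magnitude** We measure the size of the noise by
$$S(\theta)=-\theta^{-1}\log\mathbb Ee^{-\theta\|Z\|^2}.$$
Jensen's inequality gives $0\le S(\theta)\le\mathbb E\|Z\|^2$. A DR certificate forces a recursion on $S$.

**Lemma 4.** *Let $T(Z,Z+U)\ge\lambda-\delta$ for a trade-off function $\lambda$. Let $a>1$, $0<\theta<d/2$ and $R\ge R_a(\lambda)$. Put $\theta_1=\theta(1-1/a)$ and $\theta_2=\theta(1-2\theta/d)$, and suppose that $\epsilon:=\delta e^{R+\theta S(\theta_1)}\le1/2$. Then*
$$S(\theta_1)\ge1-\frac{R+2\epsilon}\theta+\Big(1-\frac{2\theta}d\Big)S(\theta_2).\tag{1}$$
*If also $a\theta\le d/2$, then*
$$S(\theta_1)\ge a\Big(1-\frac{R+2\epsilon}\theta\Big).\tag{2}$$

The Gaussian nearly solves this recursion with equality. A maximum principle then shows that no other noise can be much smaller.

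**Theorem 2** (Optimality of the GM for its own certificate). *Let $d\ge1$, $h\le1/2$ and $0\le\delta\le h^4e^{-d}/100$. If any noise $Z\in\mathbb R^d$ satisfies $T(Z,Z+U)\ge j_{d,\mu}-\delta$, then*
$$\mathbb E\|Z\|^2\ge d\sigma^2-1.$$
*Moreover, for $0<y\le1-h$,*
$$\mathbb E\exp\Big(-\frac{y(\|Z\|^2+1)}{2\sigma^2}\Big)\le(1+y)^{-d/2}.\tag{3}$$

The right side of (3) is the Laplace transform of $\chi^2_d$. Thus $\|Z\|^2+1$ obeys the lower-tail Chernoff bounds of the GM in this range of $y$.

**Recovering GDP** Let $\Phi_t^{-1}$ be $\Phi^{-1}$ clipped to $[-t,t]$, and define
$$\mathcal G_t(X,Y)=\sup_\phi\big|\Phi_t^{-1}(\mathbb E\phi(X))-\Phi_t^{-1}(\mathbb E\phi(Y))\big|.$$
This is a pseudometric that post-processing cannot increase. If $\mathcal G_t(X,Y)\le\mu'$, then $T(X,Y)(\alpha)\ge G_{\mu'}(\alpha)$ whenever both $\alpha$ and $G_{\mu'}(\alpha)$ exceed $\Phi(-t)$.

**Theorem 3** (DR implies GDP in high dimension). *There is an absolute constant $C$ with the following property. Let $1/d\le\mu\le d^{1/4}$ and $1\le t\le d^{1/3}$, and let $Z\in\mathbb R^d$ be symmetric and satisfy $(\lambda-e^{-2d})$-DR. Then for all $\|v\|\le1$,*
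$$\mathcal G_t(Z,Z+v)\le\kappa\mu+C\Big(\frac{t^2\mu^2}{\sqrt d}\Big)^{1/3}.$$
*Here $\kappa=1$ if $\lambda=j_{d,\mu}$, and $\kappa=\sqrt{5/2}$ if $\lambda=J_{d,\mu}$ or $\lambda=G_{\mu^2/\sqrt{2d}}$.*

For $1\le\mu\le d^{1/4}$ and $t=\mu d^{1/16}$, the bound is $(\kappa+O(d^{-1/24}))\mu$. The GM shows that $\kappa=1$ is optimal for $j_{d,\mu}$. The range $\mu\le d^{1/4}$ is, up to a constant, the range in which the GM's DR curve stays bounded away from zero as $d$ grows.

**Approximate certificates** The tiny slack in Theorems 2 and 3 cannot be enlarged much.

**Theorem 4** (Error under an approximate certificate). *Let $\mu\le d^{1/4}$, and let $\mathcal E$ be the infimum of $\mathbb E\|Z\|^2$ over symmetric noise satisfying $(j_{d,\mu}-\delta)$-DR. For $e^{-d/4}\le\delta\le\mu^4/(64d)$,*
$$\frac{\sqrt{d\log(1/\delta)}}{3\mu^2}\le\mathcal E\le\frac{34\sqrt{d\log(1/\delta)}}{1-e^{-\mu^2/2}}.$$
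*The upper bound holds for all $\delta\in[e^{-d/4},e^{-1/2}]$.*

Fix $\mu$ and let $\log(1/\delta)=o(d)$. The noise can then have variance $o(1)$ in every direction. By Chebyshev's inequality, an adversary who knows a unit shift $v$ and thresholds the output along $v$ at $1/2$ makes both errors vanish. The same certificate therefore implies $(\mu+o(1))$-GDP, in the sense of Theorem 3, with slack $e^{-2d}$, and no DP at all with slack $e^{-o(d)}$.

## 5 Conclusion

For symmetric additive noise, the exact DR certificate of the GM contains its DP guarantee, without loss in one dimension and asymptotically in high dimension. A curator who must match this curve gains almost nothing by redesigning the noise. Matching it only approximately permits much smaller noise, but then no protection need remain once the record becomes known.

Our results have limitations. Theorems 1 and 3 assume symmetric noise. Theorem 3 controls error rates down to $\Phi(-t)$, so it does not give exact GDP in a fixed dimension $d\ge2$. Its constant $C$ is not optimised, and we do not claim that $\sqrt{5/2}$ is sharp. We also do not treat subsampling.

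## 6 Supplementary Material

### 6.1 Proofs for scalar queries

**Proof of Lemma 1.** Let $g=T(Z,Z+v)$ and $\alpha\le1/2$. Take a most powerful test $\phi_+$ with $\mathbb E\phi_+(Z)=\alpha$. The even test $\max(\phi_+(y),\phi_+(-y))$ has level at most $2\alpha$. Mixing it with the constant $1$ gives an even test $\phi\ge\phi_+$ of level exactly $2\alpha$.

The test $1-(\phi-\phi_+)$ has level $1-\alpha$, so $\mathbb E(\phi-\phi_+)(Z+v)\ge g(1-\alpha)$. Hence
$$1-\mathbb E\phi(Z+v)\le g(\alpha)-g(1-\alpha)=g^\flat(2\alpha).\qquad\square$$

**Proof of Lemma 2.** Put $D=f-g$. The hypothesis says that
$$D(1-\alpha)\ge D(\alpha)\quad\text{for }\alpha\le\alpha_0.\tag{4}$$
We claim that if $a\ge1/2$ and $M=D(a)>0$, then $b=g(a)$ satisfies
$$0\le b\le1-a-M,\qquad D(b)\ge M.\tag{5}$$

The first part holds because $b+M=f(a)\le1-a$. For the second, symmetry gives $g(b)\le a$. Symmetry also gives $f(f(a))=a$, since $f(a)>0$ and $f$ is strictly decreasing where it is positive.

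If $f(a)<a$, the chord of $f$ over $[f(a),a]$ has slope $-1$. By convexity, its chord over $[b,f(a)]$ has slope at most $-1$. Otherwise $f(a)=a=1/2$, which forces $f(\alpha)=1-\alpha$, and the same conclusion holds. Thus $f(b)\ge a+M\ge g(b)+M$, proving (5).

Suppose now that $D(\alpha)=M>0$ for some $\alpha\le\alpha_0$. By (4) and (5), there is $b\in[0,\alpha-M]$ with $D(b)\ge M$. This step can be repeated indefinitely, which is impossible. So $D\le0$ on $[0,\alpha_0]$. If $\alpha_0=1/2$, then (5) also excludes $D(a)>0$ for $a>1/2$. $\square$

**Proof of Theorem 1.** The map $y\mapsto v-y$ exchanges the laws of $Z$ and $Z+v$, so $g=T(Z,Z+v)$ is symmetric. Lemma 1 gives $g^\flat\ge f^\flat$ wherever the DR bound holds. Apply Lemma 2. $\square$

**Proof of Corollary 1.** Parts 1 and 2 are Theorem 1 for the Laplace and Gaussian DP curves.

For part 3, the likelihood ratio defining $j=j_{1,\mu}$ is $L(y)=e^{-\mu^2/2}\cosh(\mu y)\ge e^{-\mu^2/2}$. Hence $j^{-1}(\alpha)\ge1-e^{\mu^2/2}\alpha$. The tangent to $j$ at $2\Phi(-y)$ has slope $-L(y)$ and intercept at most $1$. When $\cosh(\mu y)\ge e^{\mu^2}$, it lies below both $j$ and $j^{-1}$, so $J_{1,\mu}=j$ at that point. Apply the local part of Theorem 1. $\square$

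### 6.2 Proofs for higher dimensions

We write $\nabla^2$ for the Laplacian. Let $H(x)=\mathbb Ee^{xU_1}$ and $m=H'/H$. The function $y\mapsto H(\|y\|)=\mathbb Ee^{\langle y,U\rangle}$ equals its own Laplacian. Equivalently, $(x^{d-1}m)'=x^{d-1}(1-m^2)$. For $x\ge0$ this gives
$$0\le m(x)\le x/d,\qquad H(x)\le e^{x^2/(2d)}.\tag{6}$$

**Proof of Lemma 3.** The likelihood ratio of $N+\mu U$ to $N$ is $L(y)=e^{-\mu^2/2}H(\mu\|y\|)$. Put $X=\sqrt s\,\|N\|$ and $F(s)=\mathbb EH(X)^{1-a}$, so that
$$R_a(j_{d,\mu})=\frac{\mu^2}2+\frac{\log F(\mu^2)}{a-1}.$$
Let $\langle\cdot\rangle$ be expectation tilted by $H(X)^{1-a}$, and let $\psi=-\frac2{a-1}F'/F$. Computing $F'$ by the heat equation, and then by direct differentiation, gives
$$\psi=1-a\langle m(X)^2\rangle,\qquad\psi=\langle Xm(X)\rangle/s.$$
By (6), $\psi\ge d\langle m(X)^2\rangle/s=d(1-\psi)/(as)$. Thus $\psi\ge1/(1+as/d)$. Integrating over $s\in[0,\mu^2]$ proves the first bound, and $1-u_0(x)\le x/2$ proves the second.

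Next, (6) gives $\mathbb EL(N)^a\le e^{-a\mu^2/2}(1-ah)^{-d/2}$. Therefore
$$R_a(j_{d,\mu}^{-1})\le\frac a{a-1}\cdot\frac{\mu^2}2\big(u_0(-ah)-1\big).$$
This also bounds $R_a(j_{d,\mu})$, because $u_0(-x)-1\ge x/2$.

Every trade-off function satisfies
$$\int_0^1|\lambda'|^{1-a}=a(a-1)\int_0^\infty\gamma^{-a-1}\max_\alpha\big[\gamma(1-\alpha)-\lambda(\alpha)\big]\,d\gamma,$$
since the maximum equals $\int_0^1(\gamma-|\lambda'|)_+$. For $J_{d,\mu}$, this maximum is the larger of the maxima for $j_{d,\mu}$ and $j_{d,\mu}^{-1}$, and hence at most their sum. The bound for $J_{d,\mu}$ follows. $\square$

**Proof of Lemma 4.** Let $\phi(y)=e^{-\theta\|y\|^2}$, and let $\phi^*$ be the quantile function of $\phi(Z)$. The hypothesis gives
$$\Pr(\phi(Z+U)>z)\ge\lambda\big(1-\Pr(\phi(Z)>z)\big)-\delta.$$
Integrating over $z\in[0,1]$ and applying Hölder's inequality yields
$$\mathbb E\phi(Z+U)+\delta\ge\int_0^1\phi^*|\lambda'|\ge e^{-R}\Big(\int_0^1(\phi^*)^{\frac{a-1}a}\Big)^{\frac a{a-1}}=e^{-R-\theta S(\theta_1)}.$$
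On the other hand, (6) gives
$$\mathbb E\phi(Z+U)=e^{-\theta}\,\mathbb E\big[e^{-\theta\|Z\|^2}H(2\theta\|Z\|)\big]\le e^{-\theta-\theta_2S(\theta_2)}.$$
So $(1-\epsilon)e^{-R-\theta S(\theta_1)}\le e^{-\theta-\theta_2S(\theta_2)}$. Taking logarithms and using $-\log(1-\epsilon)\le2\epsilon$ proves (1).

If $a\theta\le d/2$, then $\theta_2\ge\theta_1$, and so $\theta_2S(\theta_2)\ge\theta_1S(\theta_1)$. Substituting this in (1) proves (2). $\square$

**Proof of Theorem 2.** Put $u(y)=hS(y\mu^2/2)$. Inequality (3) says that $u\ge u_0-h$ on $(0,1-h]$.

Fix $x\in(h,1]$ with $u(x-h)\le1$. Apply (1) with
$$a=x/h,\qquad\theta=x\mu^2/2,\qquad R=\tfrac{\mu^2}2(1-u_0(x)).$$
Here $\epsilon\le\delta e^d\le h^4/100$, so $4\epsilon/(xd)\le xh^2/25$. We obtain
$$u(x-h)\ge h-\frac hx\big(1-u_0(x)\big)+(1-xh)\,u(x-x^2h)-\frac{xh^2}{25}.\tag{7}$$

We compare this with $u_0$. Since $u_0(x)=\int_0^1(1+sx)^{-1}ds$, we have $u_0''\le2/3$ on $[0,\infty)$. Hence
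$$u_0(x-h)\le u_0(x)-hu_0'(x)+h^2/3.$$
The inequality $\log(1-z)\ge-z-\frac{z^2}{2(1-z)}$, with $z=x^2h/(1+x)$, gives
$$(1-xh)\,u_0(x-x^2h)=u_0(x)+\frac{\log(1-z)}x\ge u_0(x)-\frac{xh}{1+x}-\frac{xh^2}4.$$
The terms of first order in $h$ cancel, because $-u_0'(x)+\frac{1-u_0(x)}x=1-\frac x{1+x}$. Combining the last two displays with (7), the deficit $E=u_0-u$ satisfies
$$E(x-h)\le(1-xh)E(x-x^2h)+h^2(1+x)/3.$$
The barrier $B(y)=h(1-y/3)$ satisfies the reverse inequality:
$$B(x-h)-(1-xh)B(x-x^2h)\ge h^2\Big(\frac{1-2x^2}3+x\Big)\ge\frac{h^2(1+x)}3.$$

Let $K=\sup_{(0,1-h]}(E-B)$. It is finite because $u\ge0$. Suppose that $K>0$. At any point $y=x-h$ where $E-B>0$, we have $u(y)<1$, so the inequalities above apply. Also $x-x^2h\in(0,1-h]$, because $h\le1/2$. Thus
$$(E-B)(y)\le(1-xh)K\le(1-h^2)K,$$
which contradicts the definition of $K$.

Hence $E\le B\le h$, proving (3). Finally, $h\,\mathbb E\|Z\|^2\ge u(y)\ge u_0(y)-h$. Letting $y\to0$ gives $\mathbb E\|Z\|^2\ge d\sigma^2-1$. $\square$

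**Proof of Theorem 3.** Put $\nu=\mu^2/\sqrt d\in[d^{-5/2},1]$. The letter $C$ denotes absolute constants. Since $\mathcal G_t\le2t$, we may assume that $d$ exceeds any given absolute constant. Let $I(p)=\Phi'(\Phi^{-1}(p))$, and recall that $I(p)\asymp p\sqrt{\log(1/p)}$ for $p\le1/2$.

We will show that a little Gaussian noise can be added to $Z$ almost undetectably, and that the smoothed noise is private because its radius is large.

*Step 1: the certificate bounds $\mathcal G_t$.* We claim that
$$\Phi_t^{-1}(q)-\Phi_t^{-1}(p)\le C\nu\quad\text{whenever }p\le q\le1-\lambda(p).\tag{8}$$
This is immediate for $\lambda=G_{\nu/\sqrt2}$. Since $j_{d,\mu}\ge J_{d,\mu}$, it remains to treat $J=J_{d,\mu}$.

The region in (8) is preserved by moving $p$ and $q$ towards each other. By symmetry of $J$, it is also preserved by $(p,q)\mapsto(1-q,1-p)$. After clipping and splitting at $1/2$, we may therefore assume that $\Phi(-t)\le p\le q\le1/2$.

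Symmetry and Hölder's inequality give
$$p\ge J(1-q)\ge e^{-R_a(J)}q^{a/(a-1)}.$$
For $2\le a\le1/(2h)$, Lemma 3 gives $R_a(J)\le a\nu^2+\frac{\log2}{a-1}$. With $x=\log(1/p)$ and $y=\log(1/q)\ge\log2$, it follows that
$$x-y\le4y/a+a\nu^2.$$
The choice $a=3\sqrt y/\nu$ is admissible, since $\sqrt y\le Ct\le Cd^{1/3}$ and $1/(2h)=\sqrt d/(2\nu)$. It gives $\sqrt x-\sqrt y\le3\nu$. The map $z\mapsto\Phi^{-1}(e^{-z^2})$ is Lipschitz on $[\sqrt{\log2},\infty)$, so (8) follows.

*Step 2: smoothing.* Let $W=N/(3\sqrt d)$. Gaussian concentration gives $\Pr(\|W\|>1)\le e^{-2d}$. Conditioning on $\|W\|$ shows that $T(Z,Z+W)\ge\lambda-2e^{-2d}$.

The function $\Phi_t^{-1}$ has Lipschitz constant $1/\Phi'(t)$. Applying (8) to each test and to its complement gives
$$\mathcal G_t(Z,Z+W)\le C\nu+2e^{-2d}/\Phi'(t)\le C\nu.$$
Add $k$ independent copies of $W$. The result has the law of $X=Z+sN$, with $s=\sqrt k/(3\sqrt d)$. Post-processing and the triangle inequality give
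$$\mathcal G_t(Z,X)=\mathcal G_t(Z+v,X+v)\le Ck\nu.\tag{9}$$

*Step 3: the radius of $X$.* By post-processing, $X$ also satisfies $(\lambda-e^{-2d})$-DR. We claim that for $2h\le\eta\le1/2$,
$$\Pr\big(\|X\|^2<(1-\eta)\,d\sigma^2/\kappa^2\big)\le e^{-d\eta^2/16}.\tag{10}$$

If $\lambda=j_{d,\mu}$, Theorem 2 applies to $X$, because $h\ge d^{-3}$. Markov's inequality and (3) with $y=\eta-h$ bound the probability by $e^{-d(\eta-h)^2/4}$, which suffices.

For the other two curves, take $a=1/(2h)$ and $\theta=\mu^2$, so that $a\theta=d/2$. We have $R_a(G_{\nu/\sqrt2})=\mu^2/8$. Lemma 3 gives $R_a(J)\le(\log2-\frac12+o(1))\mu^2$. So $R=0.195\mu^2$ is valid for both curves.

Let $S$ now refer to $X$. If $S(\theta_1)<\frac25d\sigma^2$, then $\epsilon\le e^{-d}$, and (2) gives
$$S(\theta_1)\ge\tfrac12d\sigma^2\big(0.805-2e^{-d}/\mu^2\big)\ge\tfrac25d\sigma^2,$$
a contradiction. Hence $S(\theta_1)\ge\frac25d\sigma^2$. Markov's inequality bounds the probability in (10) by $e^{-\frac25(1-2h)\eta d}$, which again suffices.

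*Step 4: the privacy of $X$.* Fix a test $\phi$ and a unit vector $w$, and put $p(r)=\mathbb E\phi(X+rw)$. Let $\hat X=X/\|X\|$ and $V=\langle\hat X,w\rangle$. By rotation invariance, $\mathbb E[N\mid X]$ is parallel to $X$. Therefore
$$p'(r)=\frac1s\,\mathbb E\big[\phi(X+rw)\langle N,w\rangle\big]=\mathbb E\big[\phi(X+rw)\,\xi V\big],\qquad\xi=\frac{\langle N,\hat X\rangle}s.$$

Write $Z=\|Z\|U'$, with $U'$ uniform on the sphere and independent of $\|Z\|$. Let $n=\langle N,U'\rangle$ and $N_\perp=N-nU'$. Then $X=(\|Z\|+sn)U'+sN_\perp$, and $\xi=\xi_1+\xi_2$ with
$$\xi_1=\frac{n(\|Z\|+sn)}{s\|X\|},\qquad\xi_2=\frac{\|N_\perp\|^2}{\|X\|}.$$
We have $|\xi_1|\le|n|/s$ and $0\le\xi_2\le\|N\|/s$. The vector $(\xi_1,\xi_2,n,\|N\|,\|X\|)$ is unchanged by a common rotation of $U'$ and $N$. It is thus independent of $\hat X$, which is uniform.

Take $\eta=4\sqrt{(t^2+\log d)/d}$, which lies in $[2h,1/2]$. Let $\Omega$ be the event that $\|X\|^2\ge(1-\eta)d\sigma^2/\kappa^2$ and $\|N\|^2\le(1+\eta)d$. By (10) and the chi-squared Chernoff bound,
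$$\Pr(\Omega^c)\le2e^{-t^2}/d.$$
On $\Omega$ we have $\xi_2\le(1+3\eta)\kappa\mu\sqrt d$.

We use two facts. First, for any random variable $Y$, any real $c$ and any $[0,1]$-valued $\phi$ of mean $p$,
$$\mathbb E[\phi Y]\le cp+\mathbb E(Y-c)_+.\tag{11}$$
Second, suppose that $|A|\le A^*$ and that $(A,A^*)$ is independent of $V$. Then $AV$ is dominated in convex order by $A^*\zeta/\sqrt{d-1}$, where $\zeta$ is an independent standard normal. This follows from the symmetry of $V$, Jensen's inequality applied to an independent $\chi_d$ radius, and $\mathbb E\chi_d\ge\sqrt{d-1}$.

Suppose that $|\Phi^{-1}(p(r))|\le t$. We bound three contributions to $|p'(r)|$. Each has mean zero without the factor $\phi$, so replacing $\phi$ by $1-\phi$ lets us assume $p\le1/2$.

- For $\xi_2\mathbf 1_\Omega$, use the constant $A^*=(1+3\eta)\kappa\mu\sqrt d$. Optimising $c$ in (11) gives $A^*I(p)/\sqrt{d-1}$.
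- For $\xi_1$, use $A^*=|n|/s$. Since $\mathbb Ee^{|n|\zeta/2}<2$, (11) gives $Cp\log(1/p)/(s\sqrt d)\le CtI(p)/\sqrt k$.
- For $\xi_2\mathbf 1_{\Omega^c}$, Cauchy–Schwarz and $\mathbb E[\|N\|^2V^2]=1$ give $\Pr(\Omega^c)^{1/2}/s\le C\Phi'(t)/\sqrt k\le CI(p)/\sqrt k$.

Thus $r\mapsto\Phi_t^{-1}(p(r))$ has Lipschitz constant at most $\kappa\mu+C\mu\eta+Ct/\sqrt k$. Together with (9), this gives
$$\mathcal G_t(Z,Z+v)\le\kappa\mu+C\big(\mu\eta+t/\sqrt k+k\nu\big).$$
Choose $k=\lceil(t/\nu)^{2/3}\rceil$. The last two terms are at most $C(t^2\nu)^{1/3}$. So is the first, since $\mu\eta\le4\nu^{1/2}d^{-1/4}(t+\sqrt{\log d})$ and $t\le d^{1/3}$. $\square$

**Proof of Theorem 4.** We keep the notation $\nu$ and $I$ from the previous proof.

*Lower bound.* Put
$$\ell=\tfrac12\log(1/\delta)\in[2,d/8],\qquad a=\sqrt\ell/\nu,\qquad\theta=\nu\sqrt\ell.$$
Then $a>1$ and $a\theta=\ell\le d/2$. By Lemma 3, we may take $R=\theta/4$.

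If $S(\theta_1)<a/2$, then $\epsilon\le\delta e^\ell=\sqrt\delta\le\nu/8\le\theta/8$. Inequality (2) then gives $S(\theta_1)\ge a/2$, a contradiction. Hence
$$\mathbb E\|Z\|^2\ge\frac a2=\frac{\sqrt{d\log(1/\delta)}}{\sqrt8\,\mu^2}.$$

*Upper bound.* Put
$$t=\sqrt{2\log(1/\delta)}\in[1,\sqrt{d/2}],\qquad c=1-e^{-\mu^2/2},\qquad\omega=\frac8{c\sqrt d}.$$
Let $\zeta$ be an independent standard normal conditioned on $\zeta>-t$. Define $\tau=\omega(2t+\zeta)$ and $Z=\sqrt\tau N$. Then $\mathbb E\|Z\|^2\le3t\omega d$, which is within the stated bound.

It suffices to check DR for radial tests $\phi$. Put
$$p(x)=\mathbb E\phi(Z+x),\qquad\alpha=p(0),\qquad D=\max_{\|x\|\le1}|p(x)-\alpha|.$$
Let $p_\tau(x)$ be the conditional version of $p(x)$ given $\tau$. The heat equation and integration by parts give
$$\frac12\nabla^2p=\mathbb E\,\partial_\tau p_\tau=\frac1{\omega\Phi(t)}\Big[\int_{-t}^\infty p_{\omega(2t+z)}\,z\,\Phi'(z)\,dz-p_{\omega t}\,\Phi'(t)\Big].$$
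By (11), the integral has absolute value at most $I(\Phi(t)p)$. The function $\max(I,\Phi'(t))$ is $t$-Lipschitz, and $t\Phi(-t)\le\Phi'(t)$. So on the unit ball,
$$|\nabla^2p|\le\frac4\omega\big(I(\alpha)+tD+3\Phi'(t)\big).$$
Since $p$ is radial, $D\le\frac1{2d}\max_{\|x\|\le1}|\nabla^2p|$. As $2t/(\omega d)\le1/2$, we can absorb the term $tD$ and obtain
$$D\le\frac c{2\sqrt d}\big(I(\alpha)+3\Phi'(t)\big)\le\frac{c\,I(\alpha)}{2\sqrt d}+\delta.\tag{12}$$

It remains to compare this with the GM. Choose $r$ with $\Pr(\|N\|>r)=\alpha$. If $r<\sqrt d/2$, the chi-squared Chernoff bound gives $j_{d,\mu}(\alpha)\le1-\alpha\le e^{-d/4}\le\delta$, and there is nothing to prove.

Otherwise, let $\rho$ be the density of $\|N\|$. The variable $\chi^2_d(\mu^2)$ has the law of $\chi^2_{d+2K}$, with $K$ Poisson of mean $\mu^2/2$. Therefore
$$1-j_{d,\mu}(\alpha)-\alpha\ge c\,\big[\Pr(\chi^2_{d+2}>r^2)-\Pr(\chi^2_d>r^2)\big]=\frac{c\,r\rho(r)}d\ge\frac{c\,I(\alpha)}{2\sqrt d}.$$
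The last step uses the Gaussian isoperimetric inequality [11]: a set of Gaussian measure $\alpha$ has Gaussian surface area at least $I(\alpha)$, so $\rho(r)\ge I(\alpha)$. Together with (12), this gives $1-p(v)\ge j_{d,\mu}(\alpha)-\delta$ for every $\|v\|\le1$. $\square$
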